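# Consecutive Support Matching Can Take $(K/\nu^2)^{\Theta(\nu^2)}$ Iterations to Lock In at Noise Level $\nu$

Claude

*Autonomous unpublished manuscript*

**Abstract.** CosMIHT is a momentum variant of iterative hard thresholding (IHT) that retunes its heavy-ball parameters when consecutive supports agree. Its known logarithmic lock-in bound requires the ratio $\nu$ of the noise norm to the smallest nonzero signal entry to be small. We study larger $\nu$.

Fix any $\delta\in(0,1)$, initial step size $\mu<1/(1-\delta)$, initial momentum and number of power iterations. For all $m\ge2$ and sparsity $K\ge Cm$, we construct an instance with restricted isometry constant at most $\delta$ and $\nu^2\le(1+\delta)m$. With high probability, CosMIHT retunes on at least $(cK/m)^m$ different wrong supports before it locks in. The true support is the unique optimum, and every thresholding step has a constant margin.

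Conversely, assume $\delta_{3K}\le1/20$, initial parameters near $(1,0)$, a fixed margin, at most $2K$ columns, dynamic range at most $K$, and $4\le\nu^2\le cK$. Then every finite lock-in time is at most $(K/\nu^2)^{O(\nu^2)}$. For fixed-step IHT without momentum, it is only $O(\log K+\nu^2)$.

On noiseless data, we also show that the worst-case wandering rate of CosMIHT is at least $2\delta/(1-\delta)$, and that it can diverge for every $\delta>1/3$.

**Index Terms:** Iterative hard thresholding; heavy ball; support identification; restricted isometry property; lower bounds.

## I. Introduction

We study the recovery of a vector $x^\star\in\mathbb R^N$ with $K$ nonzero entries from $y=Ax^\star+e$ through the problem
$$\min_x\ \|y-Ax\|^2\quad\text{s.t.}\quad\|x\|_0\le K.\tag{1}$$
Under the restricted isometry property (RIP) [2], IHT [3] converges linearly to the noise floor. Momentum IHT [5] adds a memory term modeled on the heavy-ball method [4]. Mukhopadhyay and Mukherjee [1] proposed CosMIHT, which treats two equal consecutive supports as a sign that the support has settled, and then tunes its parameters to that support.

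The accelerated rate in [1] applies after the *lock-in time*, from which the support stays correct. Theorem 1 of [1] bounds this time logarithmically. It needs $\delta_{3K}<\sqrt5-2\approx0.236$, conditions on the parameters, and noise that is small compared with the smallest nonzero entry of $x^\star$. The noise condition can fail at an arbitrarily large signal-to-noise ratio $\|x^\star\|/\|e\|$.

Convex problems suggest a replacement for it. Proximal methods, including inertial ones, identify the active set under a nondegeneracy condition [7]. For proximal gradient on strongly convex problems, the time needed is logarithmic in the inverse nondegeneracy margin [6]. One may therefore ask whether CosMIHT locks in quickly when $A$ is almost orthogonal, the solution is unique, and no thresholding step is close to a tie. We show that it need not, even when it does lock in eventually.

Our contributions are the following.

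1. **A lower bound (Theorem 1).** With $N=K+m$ and noise energy about $m$ times the squared smallest entry, CosMIHT can retune on $c^m\binom NK$ wrong supports before locking in. For fixed $m\ge2$ and large $K$, this is a constant fraction of all supports. The isometry constant can be arbitrarily small, and the margin does not shrink with $K$ or $m$.
2. **A matching exponent (Theorem 2, Corollary 1).** For a small isometry constant, initial parameters near $(1,0)$ and a fixed margin, the exponent is optimal up to a constant factor among runs that lock in.
3. **A separation from IHT (Theorem 2).** Under the same assumptions, the supports of fixed-step IHT reach period at most two after a logarithmic burn-in plus a time linear in the noise energy.
4. **Noiseless limits (Theorem 3).** The isometry threshold in [1] cannot be raised above $1/3$, and its wandering rate cannot be lowered below $2\delta/(1-\delta)$.

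Heavy-ball cycles are known for nonquadratic objectives [9], [10]. Our objective is an almost perfectly conditioned quadratic, and the closest ideas come from automata networks. Symmetric threshold networks have an energy function that forces period at most two [11], and we adapt it to IHT. Asynchronous updates [12] and firing memory [13] can restore complex behavior in such networks. The use of a refractory period to orient a signal is classical in excitable media [14]. Our construction rests on the observation that tuned momentum supplies such a refractory period.

### A. Paper Organization

Section II fixes notation and recalls the algorithm. Section III builds the instances, and Section IV gives the bounds. The longer proofs are in the appendices.

## II. Preliminaries

*Notation.* The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbf 1_H$ is the indicator vector of $H$, and $G=A^\top A$. The map $\mathcal H_K$ keeps the $K$ entries of largest magnitude, and $|u|_{(k)}$ is the $k$th largest magnitude in $u$. The isometry constant is $\delta_k=\max_{|S|\le k}\|A_S^\top A_S-I\|$. We put
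$$S^\star=\operatorname{supp}x^\star,\quad x_{\min}=\min_{i\in S^\star}|x_i^\star|,\quad R=\frac{\|x^\star\|}{x_{\min}},\quad \nu=\frac{\|e\|}{x_{\min}}.$$
We call $R$ the dynamic range and $\nu$ the noise level. For vectors, $O(\cdot)$ is meant entrywise.

*The algorithm.* CosMIHT starts from $x^0=v^0=0$ and iterates
$$v^{t+1}=\beta_tv^t+\mu_tA^\top(y-Ax^t),\qquad u^{t+1}=x^t+v^{t+1},\qquad x^{t+1}=\mathcal H_K(u^{t+1}).\tag{2}$$
Let $S_t=\operatorname{supp}x^t$. The pair $(\mu_t,\beta_t)$ starts at $(\mu,\beta)$, with $\mu>0$ and $0\le\beta<1$. It is *retuned* exactly when $S_t=S_{t-1}\ne S_{t-2}$, to
$$\mu_t=\frac4{(\sqrt L+\sqrt l)^2},\qquad\beta_t=\Big(\frac{\sqrt L-\sqrt l}{\sqrt L+\sqrt l}\Big)^2.\tag{3}$$
Here $B=A_{S_t}^\top A_{S_t}$, with columns in increasing order. The numbers $L$ and $l$ are the Rayleigh quotients of $B$ at $B^rg$ and $(\operatorname{tr}(B)I-B)^rg$, where $g\sim\mathcal N(0,I_K)$ is drawn once. We allow any integer $r\ge1$, and write $r=\infty$ for exact extreme eigenvalues.

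The lock-in time is
$$T_0=\inf\{t\ge1:S_{t'}=S^\star\text{ for all }t'\ge t\}.$$
A run has *margin* $\gamma\in(0,1]$ if $|u^t|_{(K)}-|u^t|_{(K+1)}\ge\gamma x_{\min}$ for all $t\ge1$. This is a normalized form of the stability notion in [8]. Changing each entry of $u^t$ by less than $\gamma x_{\min}/2$ then leaves the selected support unchanged.

**Lemma 1** ([15, Theorem 1], as stated in [1]). *If $T=\operatorname{supp}\mathcal H_K(u)$, then $\|\mathcal H_K(u)-x^\star\|\le\omega\|(u-x^\star)_{S^\star\cup T}\|$, where $\omega=(1+\sqrt5)/2$.*

Only the upper bounds use the following assumption.

**Assumption 1.** $\delta_{3K}\le1/20$, $|\mu-1|\le1/20$ and $\beta\le1/40$.

## III. Proposed Construction

We take $N=K+m$, so each iterate omits $m$ coordinates, which we call *holes*. The holes will move like the digits of a counter.

### A. A counter with $m$ tokens

Let $m\ge2$ and let $D\ge5$ be odd. There are $m$ tracks with one token each, and all tokens move simultaneously. Track $i$ contains a ring of sites $(i,j)$. The ring has length $D+2$ for $i=1$ and length $D$ otherwise. The default move is $(i,j)\to(i,j+1)$.

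Some sites are *switches*. A switch has a control site and an exit site. A token at a switch takes the exit if the control is occupied, and makes the default move otherwise. A token at a *sink* stays there. The wiring is as follows.

- Put $E_1=(1,0)$. For $i\ge2$, the site $(i,0)$ is a switch with control $E_{i-1}$, and its exit is a new site $E_i$.
- For $2\le i<m$, the default move from $E_i$ leads to $(i,2+\sigma_i)$, where $\sigma_i=2(-1)^i$.
- The site $F_m:=E_m$ is a sink. For $i<m$, the site $(i,1)$ is a switch with control $F_{i+1}$, and its exit is a new sink $F_i$.

Let $Q_k$ be the set of occupied sites at time $k$, and let $\mathcal F=\{F_1,\dots,F_m\}$.

**Proposition 1.** *For suitable starting positions on the rings, $Q_k$ first equals $\mathcal F$ at a finite time $\tau\ge(D-1)^m$. The sets $Q_0,\dots,Q_\tau$ are distinct, and the sinks fill in the order $F_m,\dots,F_1$.*

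*Proof.* Put $P_i=(D+2)(D-1)^{i-1}$. Then $P_{i-1}\equiv\sigma_i\pmod D$, which is invertible modulo $D$.

First ignore the switches $(i,1)$. We show inductively that, for $i<m$, the site $E_i$ is occupied exactly at times $t_i+kP_i$, $k\ge0$. For $i=1$, start the token at $E_1$.

For $i\ge2$, the positions of an undisturbed token at the times $t_{i-1}+kP_{i-1}$, $0\le k<D$, cover all residues. Start token $i$ so that position $0$ occurs at $k=D-1$. It then first reaches $E_i$ at time $t_i=t_{i-1}+P_i+1$.

Let $i<m$, and suppose the token leaves $(i,0)$ through the exit at time $t$. Until its next exit, its position at time $t+j$ is $j+\sigma_i$ for $j\ge2$. At $j=kP_{i-1}$ this is $(k+1)\sigma_i$, which first vanishes at $k=D-1$. Hence the period is $P_i$.

The ignored switches have no effect before time $t_m\ge(D-1)^m$, when $F_m$ fills. Tokens $1,\dots,i$ remain unaffected until token $i$ enters its sink. Token $i<m$ also keeps visiting $(i,1)$. This is clear for $i=1$. For $i\ge2$, it returns to $(i,0)$ at least every $D$ steps, while its exits there are $P_i>D$ steps apart. So $F_i$ fills at some time after $F_{i+1}$.

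A repeated configuration before time $\tau$ would prevent the deterministic system from reaching $\mathcal F$. ∎

We encode the moves in a matrix $J$ indexed by sites. Set $J_{kq}=2$ if $k$ is the default successor of $q$. For a switch $q$ with control $c$, exit $k'$ and default successor $k$, set $J_{k'q}=J_{k'c}=1$ and $J_{kc}=-1$. All other entries vanish. Absolute row and column sums are at most $4$, and at most $2$ for sinks.

The exit and the default successor of a switch can be entered only from that switch. Therefore, if $Q^+$ follows $Q$ and $k$ is not an occupied sink,
$$(J\mathbf 1_Q)_k=2\ \text{ for }k\in Q^+,\qquad(J\mathbf 1_Q)_k\le1\ \text{ for }k\notin Q^+.\tag{4}$$

### B. Symmetric weights

A Gram matrix is symmetric, whereas $J$ is not. We therefore give each site $q$ two coordinates $X_q$ and $Y_q$. For a sink, these are a single coordinate, which we identify with the sink. We also add a set $\mathcal O$ of $m$ *starter* coordinates.

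Define a symmetric matrix $W$ on these *core* coordinates by the following weights:

- $J_{kq}$ between $Y_k$ and $X_q$, whenever $J_{kq}\ne0$;
- $20$ between $X_q$ and $Y_q$, and diagonal weight $30$ at $Y_q$, for each non-sink $q$;
- diagonal weight $200$ at each sink;
- $1$ between starter $i$ and $Y_q$, where $q$ is the starting site of token $i$.

Let $w_j$ be the sum of row $j$. Give each core coordinate $j$ a *twin* $j'$, with $W_{jj'}=W_{j'j}=-w_j$ and $W_{j'j'}=w_j$. The resulting *network* has $n=4m(D+2)$ coordinates. It satisfies $W\mathbf 1=0$, and its absolute row sums are at most $408$.

For a number $\alpha\in(0,1)$ fixed below, let $\theta$ equal $\alpha/2$ on starters, $-3|w_j|$ on the twin $j'$, and $0$ elsewhere. For sets $H,H'$ of core coordinates, define the *score*
$$\psi(H,H')=\theta+W\mathbf 1_H-20\cdot\mathbf 1_{H'}.$$
Write $X(Q)=\{X_q:q\in Q\}$, and likewise $Y(Q)$.

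**Proposition 2.** *Let $Q^-,Q,Q^+$ be successive configurations of the counter. In each row below, the last set holds the $m$ largest scores, and these exceed all other scores by at least $1$.*

| $H$ | $H'$ | Largest scores |
|---|---|---|
| $Y(Q)$ | $X(Q^-)$ | $Y(Q)$ |
| $Y(Q)$ | $Y(Q)$ | $X(Q)$ |
| $X(Q)$ | $Y(Q)$ | $Y(Q^+)$ |

*The same holds for $Q=Q_0$ if, in the first row, $\mathbf 1_{H'}$ is replaced by a nonnegative multiple of $\mathbf 1_{\mathcal O}$.*

*Proof.* In all rows, occupied sinks score at least $176$ and twins score at most $0$. Consider the remaining coordinates.

In the first row, $Y_q$ scores at least $26$ for $q\in Q$. Everything else scores at most $24$.

In the second row, $X_q$ scores at least $16$ for $q\in Q$. Everything else scores at most $30+4-20=14$.

In the third row, the weight $20$ between $X_k$ and $Y_k$ cancels the last term of the score. So a non-sink $Y_k$ scores exactly $(J\mathbf 1_Q)_k$. The same holds for an empty sink $F_i$, because its only other possible input is from $F_{i-1}$, which is also empty. Starters and non-sink coordinates $X_q$ score at most $1$. Now apply (4). ∎

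### C. The sensing matrix

Assume $\mu<1$ for now. Let $d>0$ be a small constant, and let $K\ge40m/d^8$. Take the largest odd $D$ with $n=4m(D+2)\le d^8K$. Then $D\ge5$ and
$$D-1\ge d^8K/(8m).\tag{5}$$
Define
$$L_*=1+d\tanh(2r\operatorname{artanh}d),\qquad l_*=1-d\tanh\Big(2r\operatorname{artanh}\frac d{K-1}\Big).$$
Let $(\mu_*,\beta_*)$ be the pair that (3) assigns to $(L_*,l_*)$, and put
$$\lambda=1/\mu_*,\qquad\kappa=\beta_*/20,\qquad\alpha=\mu\lambda.$$
Since $d^2\le L_*-l_*\le2d$, we have $d^4/500\le\kappa\le d^2$ and $\alpha=\mu+O(d)$. Implied constants are absolute here, in the proof of Theorem 1, and in Appendices A and B.

The first $K+m-n$ coordinates are *ballast*, whose purpose is to fix the eigenvalue estimates. The last $n$ coordinates form the network. Set
$$A=\sqrt{1+d}\,I\ \oplus\ \sqrt{1-d}\,I\ \oplus\ \sqrt\lambda\,(I-\kappa W/2),$$
where the sizes of the two ballast blocks differ by at most one.

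The network block of $G$ is $\lambda\Gamma$, with $\Gamma=(I-\kappa W/2)^2$. Its eigenvalues are $\lambda(1+O(\kappa))$. For small $d$, they lie between $l_*=\lambda(1-\sqrt{\beta_*})^2$ and $L_*=\lambda(1+\sqrt{\beta_*})^2$. Hence $\|G-I\|\le d$.

Finally, let $x^\circ$ equal $3$ on the ballast and $\mathbf 1-\kappa\theta$ on the network. Put
$$x^\star=x^\circ-\mathbf 1_{\mathcal F},\qquad e=A\mathbf 1_{\mathcal F},\qquad y=Ax^\circ.$$
Then $S^\star$ is the complement of $\mathcal F$, $R\le4\sqrt K$, and $\nu^2=(1+O(d))m$.

## IV. Theoretical Results

### A. Lower bound on the lock-in time

We first record that every retuning returns almost the same parameters, and that $S^\star$ is the right target.

**Proposition 3.** *With probability at least $1-5e^{-c_dK}$, where $c_d>0$ depends only on $d$, retuning on any $K$-element support containing the ballast gives*
$$\lambda\mu_t=1+O(\kappa^2),\qquad\beta_t=20\kappa+O(\kappa^2).\tag{6}$$

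*Proof.* See Appendix A. ∎

**Proposition 4.** *For sufficiently small $d$, problem (1) has a unique solution, and its support is $S^\star$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\delta\in(0,1)$ and $0<\mu<1/(1-\delta)$. There are $c,C,\gamma_0>0$, depending only on $\delta$ and $\mu$, with the following property. For all $\beta\in[0,1)$, $1\le r\le\infty$, $m\ge2$ and $K\ge Cm$, there is an instance with $N=K+m$,*
$$\|A^\top A-I\|\le\delta,\qquad R\le4\sqrt K,\qquad\nu^2\le(1+\delta)m,$$
*for which (1) has a unique solution, with support $S^\star$. With probability at least $1-e^{-cK}$, the run of CosMIHT has margin $\gamma_0$, retunes on at least $(cK/m)^m$ distinct wrong supports, and satisfies*
$$(cK/m)^m\le T_0<\infty.$$

*Proof.* Choose $a\in(1-\delta,1+\delta)$ with $a\mu<1$. The run on $(\sqrt aA,\sqrt ay)$ with initial step $\mu$ equals the run on $(A,y)$ with initial step $a\mu$. It thus suffices to treat $\mu<1$ with the instance of Section III, taking $d$ small in terms of $\delta$ and $\mu$.

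Work on the event of Proposition 3. Let $H_t$ be the set of holes of $x^t$, and put $z^t=x^\circ-x^t$. Then (2) becomes
$$v^{t+1}=\beta_tv^t+\mu_tGz^t,\qquad u^{t+1}=x^\circ+(\mu_tG-I)z^t+\beta_tv^t.\tag{7}$$

*The first match.* Put $p=\alpha(2+\beta-\alpha)$, so that $\alpha<p<2$. On the network, $\Gamma\mathbf 1=\mathbf 1$ gives
$$u^1=\alpha(\mathbf 1-\kappa\theta)+O(\kappa^2).$$
On the ballast, $u^1=3\alpha+O(d)$. Hence $H_1=\mathcal O$. The next step gives, on the network,
$$v^2=\alpha(1+\beta-\alpha)\mathbf 1+\alpha^2\mathbf 1_{\mathcal O}+O(\kappa),\qquad u^2=p\mathbf 1-\alpha(1-\alpha)\mathbf 1_{\mathcal O}+O(\kappa).$$
On the ballast, $u^2=3p+O(d)$. So $H_2=\mathcal O$, and the algorithm retunes at $t=2$. At that time, the network part of $z^2$ is $(1-p)\mathbf 1+p\mathbf 1_{\mathcal O}+O(\kappa)$.

*Uniform error control.* We claim that for all $t\ge2$ the ballast is selected, (6) holds, $\|z^t\|_\infty\le4$ and $\|v^t\|_\infty\le5$. This is true at $t=2$.

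If it holds at time $t$, then (7) gives $u^{t+1}=3+O(d)$ and $v^{t+1}=z^t+O(d)$ on the ballast. On the network, it gives
$$u^{t+1}=\mathbf 1-\kappa(\theta+Wz^t-20v^t)+O(\kappa^2),\qquad v^{t+1}=z^t+O(\kappa).\tag{8}$$
So the ballast is selected again, and any retuning preserves (6). Also,
$$z^{t+1}=\mathbf 1_{H_{t+1}}+O(\kappa)\quad\text{on the network}.\tag{9}$$
The claim follows. In particular, the constants in (8) and (9) do not depend on $t$.

*The wandering phase.* By (8), the next holes are the $m$ largest entries of $\theta+Wz^t-20v^t+O(\kappa)$. We evaluate this vector up to $O(\kappa)$ and a multiple of $\mathbf 1$.

- For $t=2$, it is $\theta+pW\mathbf 1_{\mathcal O}-20\alpha^2\mathbf 1_{\mathcal O}$. This equals $p$ on $Y(Q_0)$ and is at most $\alpha/2$ elsewhere. So $H_3=Y(Q_0)$.
- For $t=3$, it is $\theta+W\mathbf 1_{H_3}-20p\mathbf 1_{\mathcal O}$.
- For $t\ge4$, it is $\psi(H_t,H_{t-1})$, by (8) and (9).

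Proposition 2 now gives, by induction,
$$H_{3k+3}=H_{3k+4}=Y(Q_k),\qquad H_{3k+5}=X(Q_k)\qquad(k\ge0).$$
Thus $T_0=3\tau+3$. At the times $3k+4$ with $k<\tau$, the algorithm retunes on $\tau$ distinct wrong supports. Proposition 1 and (5) give $\tau\ge(d^8K/(8m))^m$.

*The margin.* The thresholding gap at $t=2$ is at least $\alpha(1-\alpha)-O(\kappa)$. At all other times it is at least $\kappa\alpha^2/2-O(\kappa^2)$. Since $d^4/500\le\kappa\le d^2$, both are bounded below independently of $\beta,r,m,K$. Proposition 4 completes the proof. ∎

**Remark 1 (Stability).** Adding $\Delta$ to $y$, with $\|A^\top\Delta\|_\infty\le\kappa^2$, changes only the $O(\kappa^2)$ terms above. The support sequence is therefore unchanged. The same is true if errors of that size are added to $v^t$ at every step.

**Remark 2 (Wide matrices).** One may replace $A$ by $A\oplus A'$, for any $A'$ with $\delta_{3K}\le\delta$, and pad $y$ with zeros. The new coordinates of $u^t$ always vanish. So the lower bound also holds for RIP matrices with far fewer rows than columns.

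### B. Upper bounds with and without momentum

**Theorem 2.** *Let Assumption 1 hold. Consider a run with margin $\gamma$ and noise level at most $\nu$, and put*
$$t_0=\lceil\log_2R\rceil,\qquad s=\lceil16(1+5\nu)^2/\gamma^2\rceil.$$

*(a) For CosMIHT with $s\le K$, either $T_0=\infty$ or $T_0\le t_0+(9N/s)^{4s}$.*

*(b) For IHT, meaning $\mu_t\equiv\mu$ and $\beta_t\equiv0$, we have $S_{t+2}=S_t$ for all $t\ge t_0+2s$. Hence either $T_0=\infty$ or $T_0\le t_0+2s$.*

*Proof.* See Appendix C. ∎

Part (b) does not say that IHT finds $S^\star$. It says that IHT cannot wander for long and then succeed.

**Corollary 1.** *Fix $(\mu,\beta)$ as in Assumption 1, any $r$, and a sufficiently small $\gamma>0$. There is $c>0$ such that the following holds for $4\le\nu^2\le cK$. Among CosMIHT runs with $\delta_{3K}\le1/20$, $N\le2K$, $R\le K$, margin $\gamma$ and noise level at most $\nu$, the largest finite lock-in time is*
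$$(K/\nu^2)^{\Theta(\nu^2)}.$$
*For IHT runs under the same conditions, it is $O(\log K+\nu^2)$. The constants depend only on $\gamma$ and $\mu$.*

*Proof.* Apply Theorem 1 with $\delta=1/20$ and $m=\lfloor\nu^2/2\rfloor$, and Theorem 2 with $s=\Theta(\nu^2)$. ∎

### C. The wandering phase without noise

**Theorem 3.** *Fix $\delta\in(0,1)$, any $\mu>0$, $\beta\in[0,1)$ and $r$, and a number $0<\rho<2\delta/(1-\delta)$ with $\rho\ne1$. There are a $9\times9$ matrix $A$ with $\|A^\top A-I\|\le\delta$ and constants $\Lambda,c>0$ with the following property. Let $K=3$, $e=0$ and $x^\star=(\Lambda,1,\varepsilon,0,\dots,0)$, with $0<\varepsilon\le c$. For every $g\ne0$, CosMIHT satisfies*
$$S_t\ne S^\star\quad\text{and}\quad\|x^t-x^\star\|\ge\rho^{t-3}$$
*at every $t\ge3$ with $\varepsilon\le c\rho^t$.*

*Proof.* See Appendix D. ∎

For $\rho<1$, this gives $T_0\ge(\ln R-O(1))/\ln(1/\rho)$ as $\varepsilon\to0$. For $\delta>1/3$, we may take $\rho>1$, and the iterates diverge. By Lemma 1, unit-step IHT has error factor at most $\omega\delta<2\delta/(1-\delta)$ on the same instances, and it converges whenever $\delta<1/\omega\approx0.618$. We do not determine the exact noiseless threshold of CosMIHT.

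### D. Computational consequences

Since $\binom{K+m}{m}\le(2eK/m)^m$, the run in Theorem 1 calls the power method on at least a $(c/(2e))^m$ fraction of all supports. It retunes once every three iterations, so the count of at most about $T_0/2$ retunings in [1] has the right order.

These are worst-case statements, and the constants $c$ and $\gamma_0$ are very small. They concern support identification. Under Assumption 1, the error still reaches $O(x_{\min}+\|e\|)$ within $t_0$ steps, by (11) below.

## Appendix A: Proof of Proposition 3

Put $\xi=d^8$. Let $g_+$ and $g_-$ be the parts of $g$ on the two ballast blocks, and let $g_0$ be the rest. The ballast comes first, so this split is the same for every support under consideration.

The dimensions of $g_\pm$ are within $\xi K$ of $K/2$, and that of $g_0$ is at most $\xi K$. By chi-square concentration, with the stated probability,
$$\big|\|g_\pm\|^2-K/2\big|\le2\xi K,\qquad\|g_0\|^2\le2\xi K.$$

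The estimates $L$ and $l$ are weighted means of the eigenvalues $\lambda_i$ of $B$. The weights are the squared components of $g$ in an eigenbasis, multiplied by $\lambda_i^{2r}$ and $(\operatorname{tr}B-\lambda_i)^{2r}$ respectively. All eigenvalues lie in $[1-d,1+d]$. So in both means, the network has total weight $O(\xi)$ relative to one of the ballast blocks.

With $\eta=\ln(\|g_+\|/\|g_-\|)=O(\xi)$, it follows that
$$L=1+d\tanh(\eta+2r\operatorname{artanh}d)+O(\xi),$$
$$l=1+d\tanh\Big(\eta-2r\operatorname{artanh}\frac d{\operatorname{tr}B-1}\Big)+O(\xi).$$
Moreover, $\operatorname{tr}B=K(1+O(\xi))$. Both $\tanh x$ and $\tanh(e^x)$ are $1$-Lipschitz. Hence $L=L_*+O(\xi)$ and $l=l_*+O(\xi)$, uniformly in $r$. For $r=\infty$ the errors vanish. Since (3) is smooth near $(1,1)$ and $\xi=O(\kappa^2)$, we obtain (6). ∎

## Appendix B: Proof of Proposition 4

Before twins are added, the absolute row sums of $W$ are at most $204$ at sinks and at most $55$ elsewhere. A twin adds to the quadratic form of $W$ the amount
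$$w_jz_{j'}^2-2w_jz_jz_{j'}\le|w_j|\big(z_j^2/2+3z_{j'}^2\big).$$
Since $\Gamma\succeq I-\kappa W$, we get $G/\lambda\succeq\operatorname{diag}(\Delta_j)$, where

- $\Delta_j=1-306\kappa$ at sinks;
- $\Delta_j=1-83\kappa$ at other core coordinates;
- $\Delta_{j'}=1-3|w_j|\kappa$ at twins;
- $\Delta_j=(1\pm d)/\lambda$ on the ballast.

Let $\hat x$ be the least-squares solution on $S^\star$. Then $\varphi=G(x^\circ-\hat x)/\lambda$ is supported on $\mathcal F$, and $\hat x=3$ on the ballast. Solving the normal equations on the network by a Neumann series in the $\ell_\infty$ norm gives
$$\hat x_i=1-\kappa(\theta+W\mathbf 1_{\mathcal F})_i+O(\kappa^2)\qquad(i\notin\mathcal F),$$
$$\varphi_j=1-\kappa(W\mathbf 1_{\mathcal F})_j+O(\kappa^2)\qquad(j\in\mathcal F).$$
The vector $\theta+W\mathbf 1_{\mathcal F}$ is at most $1$ at non-sink core coordinates, at most $-2|w_j|$ at the twin $j'$, and at least $200$ at sinks. Therefore, for small $d$,
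$$\min_{i\in S^\star}\Delta_i\hat x_i^2\ge1-85\kappa-O(\kappa^2)>1-94\kappa+O(\kappa^2)\ge\max_{j\in\mathcal F}\frac{\varphi_j^2}{\Delta_j}.$$

Let $x$ have support $S\ne S^\star$ with $|S|\le K$. Then
$$\begin{aligned}\frac{\|y-Ax\|^2-\|y-A\hat x\|^2}\lambda&\ge\sum_i\Delta_i(x_i-\hat x_i)^2-2\sum_{j\in\mathcal F}\varphi_jx_j\\&\ge\sum_{i\in S^\star\setminus S}\Delta_i\hat x_i^2-\sum_{j\in S\cap\mathcal F}\frac{\varphi_j^2}{\Delta_j}.\end{aligned}$$
In the last line, the first sum is nonempty and has at least as many terms as the second. So the difference is positive. The minimizer on $S^\star$ is unique because $G$ is positive definite. ∎

## Appendix C: Proof of Theorem 2

Scale so that $x_{\min}=1$. Every Rayleigh quotient in (3) lies in $[19/20,21/20]$. So all parameters used satisfy
$$|1-\mu_t|+\mu_t\delta_{3K}\le\tfrac18,\qquad\mu_t(1+\delta_{3K})\le\tfrac98,\qquad\beta_t\le\tfrac1{40}.$$
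Put $h^t=x^t-x^\star$ and $V_t=\max_{|T|\le2K}\|v_T^t\|$. For $|T|\le K$, the RIP gives
$$\begin{aligned}\|(u^{t+1}-x^\star)_{S^\star\cup T}\|&\le\tfrac18\|h^t\|+\tfrac1{40}V_t+\tfrac98\nu,\\V_{t+1}&\le\tfrac98\|h^t\|+\tfrac1{40}V_t+\tfrac98\nu.\end{aligned}\tag{10}$$
Let $\Psi_t=\|h^t\|+V_t/8$. Lemma 1 and $\omega<2$ give $\Psi_{t+1}\le\Psi_t/2+5\nu/2$. As $\Psi_0=R$,
$$\Psi_t\le1+5\nu\qquad(t\ge t_0).\tag{11}$$

**Part (a).** Fix $g$. We assign to each time a short code that determines all later supports.

The first part of the code is $\chi_t=(S_{t-1},S_t,\mu_t,\beta_t)$. Note that $\chi_t$ and $S_{t+1}$ determine $\chi_{t+1}$. By (11), $|S_t\triangle S^\star|\le s$ for $t\ge t_0$, which leaves at most $P=(eN/s)^s$ possible supports. A parameter pair used after $t_0$ either was in force at $t_0$ or was tuned on one of these supports. So $\chi_t$ takes at most $P^2(P+1)\le(9N/s)^{3s}$ values for $t>t_0$.

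For the second part, fix $t>t_0$ and freeze the supports and parameters that the run uses from time $t$ on. The recursion is then affine in $(h^t,v^t)$, so
$$u^{t+k}=f^{t,k}+w^{t,k}\qquad(k\ge1).$$
Here $f^{t,k}$ depends only on the instance and on $\chi_t,\dots,\chi_{t+k-1}$. The vector $w^{t,k}$ is produced by the frozen recursion from $(h^t,v^t)$, with $e$ and $x^\star$ set to zero.

The errors of this homogeneous recursion are supported in $S_{t+k}\cup S^\star$, so it obeys (10) with $\nu=0$. Its potential $\Psi$ therefore halves at each step, and
$$\|w_T^{t,k}\|\le2^{-k}(1+5\nu)\qquad(|T|\le K).$$

Round $4w^{t,k}/\gamma$ toward zero to an integer vector $n^{t,k}$. Any $K$ entries of $n^{t,k}$ have squares summing to at most $s4^{-k}<K$. Thus it has fewer than $K$ nonzero entries, and $\|n^{t,k}\|_1\le s4^{-k}$. In particular, $\sum_{k\ge1}2^k\|n^{t,k}\|_1\le s$. With $z=s/(2N)\le1/2$, the number of integer sequences with this property is at most
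$$z^{-s}\prod_{k\ge1}\Big(\frac{1+z^{2^k}}{1-z^{2^k}}\Big)^N\le z^{-s}e^{3Nz}\le(9N/s)^s.$$

The code $(\chi_t,(n^{t,k})_{k\ge1})$ thus takes at most $(9N/s)^{4s}$ values. So two times $t<t'$ share a code, with $t\le t_0+(9N/s)^{4s}$.

Suppose that $\chi_{t+j}=\chi_{t'+j}$ for $0\le j<k$. Then $f^{t,k}=f^{t',k}$. Equal roundings give $\|w^{t,k}-w^{t',k}\|_\infty<\gamma/2$. By the margin, $S_{t+k}=S_{t'+k}$, and hence $\chi_{t+k}=\chi_{t'+k}$. By induction, the supports are periodic from time $t$ on. If they are eventually $S^\star$, then $T_0\le t$.

**Part (b).** Following [11], consider the symmetric function
$$\Phi(h,h')=\|h\|^2+\|h'\|^2-2\langle h,(I-\mu G)h'\rangle-2\mu\langle A^\top e,h+h'\rangle,$$
and put $\Phi_t=\Phi(h^t,h^{t-1})$. By symmetry,
$$\Phi_t-\Phi_{t+1}=\|x^{t-1}-u^{t+1}\|^2-\|x^{t+1}-u^{t+1}\|^2\ge0.$$
For $t>t_0$, (11) gives $|\Phi_t|\le4(1+5\nu)^2\le s\gamma^2/4$. Hence some $t\in[t_0+1,t_0+2s+1]$ has $\Phi_t-\Phi_{t+1}<\gamma^2/4$.

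If $S_{t-1}\ne S_{t+1}$, this difference would be at least $|u^{t+1}|_{(K)}^2-|u^{t+1}|_{(K+1)}^2\ge\gamma^2$. So the two supports agree, and the difference equals $\|x^{t+1}-x^{t-1}\|^2$. Thus $\|x^{t+1}-x^{t-1}\|<\gamma/2$.

On any $K$ coordinates, $u^{t+2}-u^t=(I-\mu G)(x^{t+1}-x^{t-1})$ then has norm below $\gamma/16$. The margin gives $S_{t+2}=S_t$, and so $\|x^{t+2}-x^t\|<\gamma/2$. Repeating this step proves the claim. ∎

## Appendix D: Proof of Theorem 3

Choose $\rho<\varrho<\rho'<2\delta/(1-\delta)$ with $1\notin[\rho,\rho']$. Let $\Gamma$ be the symmetric matrix with
$$\Gamma_{11}=\Gamma_{33}=\Gamma_{88}=\Gamma_{99}=1,\qquad\Gamma_{22}=1+\varrho,\qquad\Gamma_{18}=\Gamma_{19}=\zeta,$$
$$\Gamma_{jj}=1-\eta,\qquad\Gamma_{2j}=\eta\qquad(4\le j\le7),$$
and zeros elsewhere. Put $A=(\lambda\Gamma)^{1/2}$ and $\Lambda=b/\zeta$. We choose $\eta$ small, then $\lambda$, then $b$ large, and finally $\zeta$ small. Implied constants below are independent of $\zeta$, $\varepsilon$ and $t$.

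At $\zeta=0$, the spectrum of $\Gamma$ lies in $[1-3\eta,1+\varrho+2\eta]$. Since $1+\varrho<(1+\delta)/(1-\delta)$, an open interval of values of $\lambda$ gives $\|\lambda\Gamma-I\|<\delta$. Write $\alpha=\mu\lambda$ and $p=\alpha(2+\beta-\alpha)$. Choose $\lambda$ in this interval so that $p$, $1-p$ and $2+\beta-2\alpha$ are nonzero.

*The false match.* Let $U=\{1,8,9\}$. If $S_1=S_2=U$, retuning sees the matrix $\lambda(I+O(\zeta))$. It gives $\lambda\mu_2=1+O(\zeta)$ and $\beta_2=O(\zeta^2)$. As long as the earlier supports equal $U$, direct calculation yields
$$\zeta\,(u_1^1,u_1^2,u_1^3)=b\,(\alpha,\ p,\ 1)+O(\zeta),$$
$$(u_j^1,u_j^2,u_j^3)=b\,\big(\alpha,\ \alpha(2+\beta-2\alpha),\ 1-p\big)+O(\zeta)\qquad(j=8,9).$$
The other entries are bounded independently of $b$. So indeed $S_1=S_2=S_3=U$.

*The block $U$.* Put $n_t=\|(x^t-x^\star)_U\|+\zeta\|v_U^t\|$, so that $n_2=O(1/\zeta)$. For $t\ge2$, while the parameters are unchanged,
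$$\|(u^{t+1}-x^\star)_U\|=O(\zeta)n_t,\qquad n_{t+1}\le O(\zeta)n_t+\Lambda\cdot\mathbf 1[1\notin S_{t+1}].$$
Hence $(u^{t+1}-x^\star)_U=O(1)$ throughout. For $t\ge3$, it is $O(\zeta\rho^t)$ as long as coordinate $1$ has never been dropped.

*No further match.* Put $h_t=x_2^t-1$, so that $h_3=-1$. We prove the following by induction over the stated range of $t\ge3$:

- no retuning has occurred since time $2$, and $3\notin S_t$;
- $S_t$ contains at most two of $4,\dots,7$, and each such $j$ has $x_j^t/(\eta h_t)\in[1/(2\varrho),2/\varrho]$;
- $|h_t|$ is a product of $t-3$ factors from $[\rho,\rho']$.

These hold at $t=3$. Assume that they hold up to time $t$. Since $\beta_2=O(\zeta^2)$, the entries $2,4,\dots,7$ of $v^t$ are $O(|h_t|)$. Thus
$$u_2^{t+1}-1=-\varrho h_t-\eta\sum_{j=4}^7x_j^t+O(\zeta|h_t|),$$
$$u_j^{t+1}=-\eta h_t+\eta x_j^t+O(\zeta|h_t|)\qquad(4\le j\le7).$$

For small $\eta$ and $\zeta$, the first line gives $(1-u_2^{t+1})/h_t\in[\rho,\rho']$. Consequently $|u_2^{t+1}|\ge c_0|h_t|$, where $c_0=1-\rho'$ if $\rho'<1$, and $c_0=\rho-1$ otherwise. We take $\eta<c_0/2$, so coordinate $2$ beats all of $4,\dots,7$.

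By the second line, the currently unselected coordinates among $4,\dots,7$ have magnitude $(\eta+O(\zeta))|h_t|$. They beat the currently selected ones, and there are at least two of them.

Coordinates $3$, $8$ and $9$ have magnitude below $\eta|h_t|/2$. For coordinate $3$, this follows from $u_3^{t+1}=O(\varepsilon)$, $\varepsilon\le c\rho^t$ and $|h_t|\ge\rho^{t-3}$. For coordinates $8$ and $9$, the bound $O(\zeta\rho^t)$ applies until coordinate $1$ is first dropped. That event requires $\eta|h_t|\ge\Lambda/2$, which is possible only if $\rho>1$. Afterwards $|h_t|$ keeps growing, and the bound $O(1)$ suffices.

So $S_{t+1}$ consists of coordinate $2$ and two more, taken from coordinate $1$ and the currently unselected members of $\{4,\dots,7\}$. In particular, $S_{t+1}\ne S_t$. The two displayed equations give the required ratios at time $t+1$, which closes the induction. Finally, $\|x^t-x^\star\|\ge|h_t|\ge\rho^{t-3}$. ∎
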